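# On the Approximate Strong Equivalence for LP<sup>MLN</sup> Programs with Hidden Atoms

Claude

*Autonomous unpublished manuscript*

**Abstract.** LP<sup>MLN</sup> is a probabilistic extension of Answer Set Programming (ASP) with soft and hard weighted rules. Wang et al. and, independently, Lee and Luo determined when two LP<sup>MLN</sup> programs yield identical probabilities in every context, and both papers left the approximate version open. In this paper, we solve it for finite ground programs, and we also allow auxiliary atoms that are hidden from contexts and queries. Firstly, we show that the worst-case error caused by exchanging two programs is exactly $\tanh(\Delta/4)$, where $\Delta$ is computed from their SE-models and weights. The known theorem is the case of zero error and no hidden atoms. Secondly, we characterize zero error in the presence of hidden atoms. Thirdly, we analyze the computational complexities when soft weights are logarithms of rational numbers. With hidden atoms, deciding zero error is in PSPACE, and it is $\mathrm{C_=P^{NP}}$-complete for programs without hard rules. By contrast, deciding whether the error is at most $\varepsilon$ is coNEXP-complete for every fixed rational $0<\varepsilon<1$. Without hidden atoms, both problems are coNP-complete.

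## 1. Introduction

LP<sup>MLN</sup> [LW16] attaches weights to the rules of an ASP program. A stable model may violate some rules, and its probability depends on the weights of the rules it satisfies. Soft rules have real weights, while hard rules have a symbolic weight $\alpha$ that tends to infinity.

To rewrite one part of a program safely, one needs an equivalence that holds whatever the other parts are. In ASP this is strong equivalence [LPV01], which amounts to equality of SE-models [Tur01]. For LP<sup>MLN</sup>, the main theorem of Wang, Shen, Zhang, and Zhang [WSZZ21] says that two programs are p-strongly equivalent iff they have the same SE-models and proportional weights. Lee and Luo [LL19] obtained an equivalent condition.

This theorem has two limitations. Firstly, it only concerns exact agreement, so it gives no guarantee when weights are learned or rounded. Lee and Luo proposed to study a version with error bounds. Wang et al. tried an order-based relaxation, found that it coincides with the exact notion, and recorded approximate strong equivalence as an open problem. Secondly, all atoms are treated as public, whereas many rewritings introduce auxiliary atoms.

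In this paper, we remove both limitations for finite ground programs. Given a set $H$ of hidden atoms, let $d_H(P,Q)$ be the worst-case change in the probability of a query when $P$ is replaced by $Q$, over all contexts and queries that avoid $H$. Our main result, Theorem 3.8, is the formula
$$d_H(P,Q)=\tanh\big(\Delta_H(P,Q)/4\big),$$
where $\Delta_H$ depends only on the SE-models and weights of $P$ and $Q$. Disjunction, classical negation, and violable hard rules are all allowed. For $H=\emptyset$, the formula is a sharp quantitative form of the known theorem (Corollary 3.9). For arbitrary $H$, it leads to a characterization of exact equivalence (Theorem 3.15).

The closest work on hidden atoms concerns unweighted ASP, namely equivalence with projection [ETW05] and visible strong equivalence [BJN20]. We take the idea of projecting SE-models from there. The inequalities that compare two fixed distributions through their likelihood ratios are also known [CD05, CF23]. Our contribution is to determine which ratios LP<sup>MLN</sup> contexts can produce, and how hard it is to find the extreme ones. Section 3.4 gives a closer comparison.

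Next, we study the decision problems, with soft weights given as logarithms of rationals. With hidden atoms, exact equivalence is in PSPACE, and inequivalent programs without hard rules are separated by a context of polynomial size. Allowing any fixed rational error in $(0,1)$ makes the problem coNEXP-complete. It is even NEXP-hard to distinguish a distance close to $1$ from a distance close to $0$, already for normal programs without hard rules that differ in one constraint (Theorem 4.4).

## 2. Preliminaries

In this section, we recall the language and the known characterization, mostly in the notation of [WSZZ21].

### 2.1. Syntax

A *literal* is an atom $a$ or its classical negation $\neg a$. A *rule* $r$ has the form
$$l_1\vee\dots\vee l_k\leftarrow l_{k+1},\dots,l_m,\ \mathit{not}\ l_{m+1},\dots,\mathit{not}\ l_n.$$
Its three sets of literals are denoted by $h(r)$, $b^+(r)$, and $b^-(r)$. It is *normal* if $k\le1$, and a *constraint* if $k=0$. A *program* is a finite multiset of ground weighted rules $w:r$, where $w$ is a real number (a *soft* rule) or $\alpha$ (a *hard* rule).

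The union of programs adds multiplicities. This convention gives the product law (2.1), on which the proofs in [WSZZ21] also rely. Equivalently, one may use sets and require that a context shares no rule with the compared programs. Indeed, copies of a rule can be made distinct by appending $\mathit{not}\ f$ for new atoms $f$.

### 2.2. Semantics

An *interpretation* is a consistent set of literals. For a set $U$ of atoms, $I|_U$ is the set of literals of $I$ whose atoms are in $U$. An interpretation $I$ satisfies the body of $r$ if $b^+(r)\subseteq I$ and $b^-(r)\cap I=\emptyset$. It satisfies $r$ if it meets $h(r)$ or does not satisfy the body.

Let $P_I$ consist of the rules of $P$ satisfied by $I$. Then $I$ is a *stable model* of $P$ if it is an ASP stable model of $P_I$ with the weights erased. Its *weight* is $W(P,I)=\exp\big(\sum_{w:r\in P_I}w\big)$, so
$$W(P\cup R,I)=W(P,I)\,W(R,I).\tag{2.1}$$
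A stable model $I$ has probability
$$\Pr(P,I)=\lim_{\alpha\to\infty}\frac{W(P,I)}{\sum_{I'\text{ stable}}W(P,I')},$$
and all other interpretations have probability $0$.

A sum of weights is a polynomial in $e^\alpha$ with nonnegative coefficients. We write $\deg$, $\operatorname{lc}$, and $\operatorname{lt}$ for its degree, leading coefficient, and leading term, with $\deg0=-\infty$ and $\operatorname{lt}0=0$. When finitely many such polynomials, not all zero, are divided by their sum, only those of maximal degree have a nonzero limit. These limits are proportional to the leading coefficients.

### 2.3. Strong Equivalence for LP<sup>MLN</sup>

A pair $(X,Y)$ of interpretations with $X\subseteq Y$ is an *SE-model* of $P$ if $X$ satisfies the Gelfond–Lifschitz reduct of $P_Y$ with respect to $Y$. Explicitly, every rule $r$ of $P$ must satisfy
$$b^+(r)\subseteq X,\quad b^-(r)\cap Y=\emptyset,\quad h(r)\cap Y\ne\emptyset\quad\Longrightarrow\quad h(r)\cap X\neq\emptyset.\tag{2.2}$$
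Let $SE(P)$ be the set of SE-models. The following facts are immediate.

- **(S1)** Always $(Y,Y)\in SE(P)$. Moreover, $Y$ is stable iff there is no $(X,Y)\in SE(P)$ with $X\ne Y$.
- **(S2)** $SE(P\cup R)=SE(P)\cap SE(R)$. Literals that do not occur in $P$ affect neither (2.2) nor $W(P,\cdot)$.
- **(S3)** Weights and constraints do not affect $SE(P)$.
- **(S4)** If $l\in Y$ occurs in no head of $P$, then $(Y\setminus\{l\},Y)\in SE(P)$.

Programs $P$ and $Q$ are *p-strongly equivalent* if $P\cup R$ and $Q\cup R$ have the same stable models, with the same probabilities, for every program $R$.

**Theorem 2.1** ([WSZZ21]; cf. [LL19, Theorem 2]). *$P$ and $Q$ are p-strongly equivalent iff $SE(P)=SE(Q)$ and there are $c\in\mathbb R$ and $k\in\mathbb Z$ such that $W(P,Y)=e^{c+k\alpha}W(Q,Y)$ for all $Y$.*

Our proofs do not use this theorem.

## 3. Approximate Strong Equivalence

In this section, we firstly define the distance between programs. Then we compute it, and describe the case in which it vanishes. Throughout, $V$ and $H$ are disjoint finite sets of *visible* and *hidden* atoms, and $P,Q$ are programs over $V\cup H$.

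### 3.1. Concepts

A *context* is a program without atoms from $H$. It may use atoms outside $V$. An *outcome* is an interpretation without literals over $H$, and the outcome of $I$ is $I\setminus I|_H$. An *event* is a set of outcomes. For a program $S$, let $\Pr_H(S,A)$ be the total probability of the interpretations whose outcome is in $A$.

**Definition 3.1** ($\varepsilon$-strong equivalence). The *distance* of $P$ and $Q$ is
$$d_H(P,Q)=\sup_{R,\,A}\big|\Pr\nolimits_H(P\cup R,A)-\Pr\nolimits_H(Q\cup R,A)\big|,$$
where $R$ ranges over contexts and $A$ over events. The programs are *$\varepsilon$-strongly equivalent* if $d_H(P,Q)\le\varepsilon$. They are *exactly equivalent*, written $P\equiv_HQ$, if $d_H(P,Q)=0$.

**Definition 3.2** (type and candidate). The *trace* of an interpretation $Y$ is $Y|_V$. Its *type* in a program $S$ is
$$T_S(Y)=\{X|_V : (X,Y)\in SE(S),\ X\neq Y\}.$$
We call $Y$ a *candidate* of $S$ if $Y|_V\notin T_S(Y)$.

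By (S4), each literal of a candidate is over $V$ or occurs in a head of $S$. So there are finitely many candidates, and the candidates of a context are outcomes.

**Definition 3.3** (test). A *test* is a pair $t=(y,G)$, where $y$ is an interpretation over $V$ and $G$ is a set of proper subsets of $y$. A candidate $Y$ of $S$ *passes* $t$ if $Y|_V=y$ and $T_S(Y)\cap G=\emptyset$. We put
$$Z_S(t)=\sum_{Y\text{ passes }t}W(S,Y).$$

The empty interpretation passes the test $t_0=(\emptyset,\emptyset)$, so $Z_S(t_0)\ne0$ for every $S$.

**Definition 3.4.** $P$ and $Q$ are *comparable* if there is an integer $k$ with $\deg Z_P(t)=\deg Z_Q(t)+k$ for all tests $t$. In this case $Z_P$ and $Z_Q$ vanish on the same tests. On the other tests, let $\rho(t)=\operatorname{lc}Z_P(t)/\operatorname{lc}Z_Q(t)$, and put
$$\Delta_H(P,Q)=\ln\frac{\max_t\rho(t)}{\min_t\rho(t)}.$$
If the programs are not comparable, put $\Delta_H(P,Q)=\infty$.

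Multiplying $W(P,\cdot)$ or $W(Q,\cdot)$ by a positive constant does not change $\Delta_H$.

### 3.2. Characterizing the Distance

The first lemma shows that a context interacts with a program only through tests.

**Lemma 3.5.** *Let $S\in\{P,Q\}$, let $R$ be a context, and let $J$ be an outcome. If $J$ is not a candidate of $R$, then no stable model of $S\cup R$ has outcome $J$. Otherwise, the stable models with outcome $J$ have total weight $W(R,J)\,Z_S(t_J)$, where $t_J=(J|_V,T_R(J))$.*

*Proof.* Let $y=J|_V$. The interpretations with outcome $J$ are the sets $I=J\cup Y$, where $Y$ is an interpretation over $V\cup H$ with trace $y$. The subsets of $I$ are the sets $K\cup X$, where $K\subseteq J$ and $X\subseteq Y$ have a common trace $x$. By (S2), $(K\cup X,I)\in SE(S\cup R)$ iff $(K,J)\in SE(R)$ and $(X,Y)\in SE(S)$.

We determine when such an SE-model with $K\cup X\neq I$ exists for a given $x$.

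**Case 1.** If $x\neq y$, then necessarily $K\ne J$ and $X\ne Y$. So it exists iff $x\in T_R(J)\cap T_S(Y)$.

**Case 2.** If $x=y$, then at least one inclusion must be proper, and by (S1) the other can be taken to be an equality. So it exists iff $y\in T_R(J)\cup T_S(Y)$.

Thus $I$ is stable iff $J$ is a candidate of $R$ and $Y$ is a candidate of $S$ that passes $t_J$. The lemma follows from (2.1) and (S2). ∎

**Lemma 3.6.** *If $\Delta=\Delta_H(P,Q)$ is finite, then $d_H(P,Q)\le\tanh(\Delta/4)$.*

*Proof.* Fix a context $R$. By Lemma 3.5, the outcomes of positive probability under $S\cup R$ are the candidates $J$ of $R$ for which $W(R,J)Z_S(t_J)$ has maximal degree. By comparability, these are the same for $S=P$ and $S=Q$. For each of them, the ratio of its two probabilities is $\gamma\rho(t_J)$, where $\gamma>0$ does not depend on $J$.

Let an event have probabilities $p$ under $P\cup R$ and $p'$ under $Q\cup R$. If $p'\in\{0,1\}$, then $p=p'$. Otherwise both $p/p'$ and $(1-p)/(1-p')$ lie in $[\gamma\min\rho,\gamma\max\rho]$. Hence the log-odds $a=\ln\frac p{1-p}$ and $b=\ln\frac{p'}{1-p'}$ satisfy $|a-b|\le\Delta$. Since $p=\frac12(1+\tanh\frac a2)$, and similarly for $p'$,
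$$|p-p'|=\frac{\sinh\frac{|a-b|}2}{\cosh\frac{a+b}2+\cosh\frac{a-b}2}\le\frac{\sinh\frac{|a-b|}2}{1+\cosh\frac{a-b}2}=\tanh\frac{|a-b|}4\le\tanh\frac\Delta4.\qquad∎$$

For the converse, we build a context that compares any two tests with any prescribed bias.

**Lemma 3.7.** *Let $t_1,t_2$ be tests, $j\in\mathbb Z$, and $w\in\mathbb R$. There are a context $R$, outcomes $J_1,J_2$, and an atom $q_1\in J_1\setminus J_2$ with the following property. If $S\in\{P,Q\}$ and $Z_S(t_1)+Z_S(t_2)\neq0$, then $\Pr_H(S\cup R,\{J_1,J_2\})=1$ and*
$$\Pr\nolimits_H(S\cup R,\{J_1\})=\lim_{\alpha\to\infty}\frac{e^{w+j\alpha}Z_S(t_1)}{e^{w+j\alpha}Z_S(t_1)+Z_S(t_2)}.$$
*Apart from the number $w$, the size of $R$ is polynomial in $|j|$ and the sizes of $V,P,Q,t_1,t_2$.*

*Proof.* **Step 1.** For a test $(y,G)$, take a new atom $s_x$ for each $x\in G\cup\{y\}$, and the following rules of weight $0$:
$$\begin{aligned}
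&\textstyle\bigvee_{x\in G\cup\{y\}}s_x.\\
&l\leftarrow s_x.&&(x\in G\cup\{y\},\ l\in x)\\
&s_y\leftarrow s_x,\ l.&&(x\in G,\ l\in y\setminus x)\\
&s_x\leftarrow s_y.&&(x\in G)
\end{aligned}$$
Let $J$ consist of $y$ and all the atoms $s_x$. Every head meets $J$, so $(K,J)$ is an SE-model iff $K\subseteq J$ satisfies the rules. If such a $K$ contains $s_y$, then $K=J$. Otherwise it contains some $s_x$ with $x\in G$, and the second and third lines force $K|_V=x$. Conversely, $x\cup\{s_x\}$ satisfies the rules for each $x\in G$. So $J$ is a candidate with trace $y$ and type $G$.

Apply this construction to $t_1$ and $t_2$, with disjoint sets of new atoms, and put all the rules in $R$. Write $J_i$ and $q_i$ for the outcome $J$ and the atom $s_y$ belonging to $t_i$. The rules of one copy satisfy (2.2) vacuously at the outcome of the other copy. Only constraints are added below, so by (S3) each $J_i$ is a candidate of $R$ with $t_{J_i}=t_i$.

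**Step 2.** Let $\mathcal C$ consist of the constraints
$$\leftarrow\mathit{not}\ q_1,\mathit{not}\ q_2.\qquad\leftarrow q_i,\mathit{not}\ l.\ \ (l\in J_i)\qquad\leftarrow q_i,l.\ \ (l\notin J_i)$$
where $i\in\{1,2\}$ and $l$ ranges over the literals over $V$ and the new atoms. Among the interpretations over these atoms, exactly $J_1$ and $J_2$ satisfy $\mathcal C$. Add $N=|P|+|Q|+|j|+1$ hard copies of each member of $\mathcal C$.

**Step 3.** Add $w:\ \leftarrow\mathit{not}\ q_1$. If $j\geq0$, add $j$ copies of $\alpha:\ \leftarrow\mathit{not}\ q_1$. If $j<0$, add $|j|$ copies of $\alpha:\ \leftarrow\mathit{not}\ q_2$. Now $W(R,J_1)=e^{w+j\alpha}W(R,J_2)$.

If $Z_S(t_i)\neq0$, then $W(R,J_i)Z_S(t_i)$ has degree at least $N|\mathcal C|$. For a candidate $J\notin\{J_1,J_2\}$ of $R$, the degree of $W(R,J)Z_S(t_J)$ is at most $N(|\mathcal C|-1)+|j|+|S|<N|\mathcal C|$. The claim follows from Lemma 3.5. ∎

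We can now prove the main theorem.

**Theorem 3.8.** *For all finite ground LP<sup>MLN</sup> programs $P,Q$ and every finite set $H$ of hidden atoms,*
$$d_H(P,Q)=\tanh\frac{\Delta_H(P,Q)}4,$$
*where $\tanh\infty=1$. The supremum defining $d_H$ is unchanged if only events of the form "the atom $q$ is true" are allowed. If $\Delta_H(P,Q)$ is finite, it is attained by such an event.*

*Proof.* Write $\Delta=\Delta_H(P,Q)$. By Lemma 3.6, only the lower bound remains. We use Lemma 3.7 and the event that $q_1$ is true.

**Case 1.** Suppose $\Delta<\infty$. Let $t_1$ maximize $\rho$ and let $t_2$ minimize it. Put $j=\deg Z_Q(t_2)-\deg Z_Q(t_1)$, which also equals $\deg Z_P(t_2)-\deg Z_P(t_1)$. Choose $w$ with
$$e^w\operatorname{lc}Z_Q(t_1)/\operatorname{lc}Z_Q(t_2)=e^{-\Delta/2}.$$
The odds of $q_1$ are then $e^{-\Delta/2}$ under $Q\cup R$, and $e^{-\Delta/2}\rho(t_1)/\rho(t_2)=e^{\Delta/2}$ under $P\cup R$. So the probabilities differ by $(e^{\Delta/2}-1)/(e^{\Delta/2}+1)=\tanh(\Delta/4)$.

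**Case 2.** Suppose $\Delta=\infty$. Put $k=\deg Z_P(t_0)-\deg Z_Q(t_0)$. Some test $t_1$ has $\deg Z_P(t_1)\neq\deg Z_Q(t_1)+k$. Exchanging $P$ and $Q$ if necessary, we assume that the left side is larger, so $Z_P(t_1)\ne0$. Take $t_2=t_0$ and $j=\deg Z_P(t_0)-\deg Z_P(t_1)$.

Then $j+\deg Z_Q(t_1)<\deg Z_Q(t_0)$, so $q_1$ has probability $0$ under $Q\cup R$ for every $w$. Under $P\cup R$ its odds are $e^w\operatorname{lc}Z_P(t_1)/\operatorname{lc}Z_P(t_0)$. Letting $w\to\infty$ gives $d_H(P,Q)=1$. ∎

Without hidden atoms the formula is particularly simple. Let $\delta(Y)$ be the sum of the weights of the soft rules in $P_Y$, minus the same sum for $Q_Y$.

**Corollary 3.9.** *Suppose that $SE(P)=SE(Q)$, and that the number of hard rules in $P_Y$ minus the number in $Q_Y$ does not depend on $Y$. Then*
$$d_\emptyset(P,Q)=\tanh\frac{\max_Y\delta(Y)-\min_Y\delta(Y)}4.$$
*In every other case, $d_\emptyset(P,Q)=1$.*

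*Proof.* For $H=\emptyset$, the only candidate of $S\in\{P,Q\}$ with trace $y$ is $y$. So $Z_S(y,G)=0$ if $(x,y)\in SE(S)$ for some $x\in G$, and $Z_S(y,G)=W(S,y)$ otherwise. The two hypotheses therefore imply comparability, and the tests $(y,\{x\})$ and $(y,\emptyset)$ show the converse. Under comparability, $\rho(y,G)=e^{\delta(y)}$ whenever it is defined, which includes $G=\emptyset$. ∎

In particular, $d_\emptyset(P,Q)=0$ iff the condition of Theorem 2.1 holds. Since equal SE-models give equal stable models in every context, we recover that theorem.

**Example 3.10.** Consider $P=\{w_1:a\vee b.\ \ w_2:b\leftarrow a.\}$ and $Q=\{w_3:b.\ \ w_4:a\leftarrow\mathit{not}\ b.\}$ with real weights. These programs have the same SE-models [WSZZ21]. The values of $\delta$ are $w_2$, $w_1-w_4$, and $w_1+w_2-w_3-w_4$. If all four weights are $1$, then $d_\emptyset(P,Q)=\tanh\frac14$.

**Example 3.11.** Let $V=\{a\}$, $H=\{u\}$, $P=\{0:a.\}$, and $Q=\{0:u.\ \ 0:a\leftarrow u.\}$. There are five tests.

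| $t$ | $(\emptyset,\emptyset)$ | $(\{a\},\emptyset)$ | $(\{a\},\{\emptyset\})$ | $(\{\neg a\},\emptyset)$ | $(\{\neg a\},\{\emptyset\})$ |
|---|---|---|---|---|---|
| $Z_P(t)$ | 1 | 1 | 1 | 1 | 0 |
| $Z_Q(t)$ | 2 | 2 | 1 | 2 | 0 |

Hence $\Delta_H=\ln2$ and $d_H(P,Q)=3-2\sqrt2$. Here $Q$ has a candidate with trace $\{a\}$ and type $\{\emptyset\}$, and $P$ has none. Without hidden atoms, such a difference would force distance $1$.

Theorem 3.8 also covers most probable outcomes, and it controls the error of several rewritings.

**Corollary 3.12.** *$P\equiv_HQ$ iff $P\cup R$ and $Q\cup R$ have the same most probable outcomes for every context $R$.*

*Proof.* The only-if direction is clear. If $\Delta_H(P,Q)>0$, take the context from the proof of Theorem 3.8, with $w$ large in Case 2. The unique most probable outcome is $J_1$ for one program and $J_2$ for the other. ∎

**Corollary 3.13.** *Let $H_1,H_2$ be disjoint. Suppose that $P_1,Q_1$ have no atoms from $H_2$, and that $P_2,Q_2$ have none from $H_1$. With $d_i=d_{H_i}(P_i,Q_i)$ and $H=H_1\cup H_2$,*
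$$d_H(P_1\cup P_2,\ Q_1\cup Q_2)\le\frac{d_1+d_2}{1+d_1d_2}.$$

*Proof.* Regarding $P_2$ as part of the context gives $d_H(P_1\cup P_2,Q_1\cup P_2)\le d_1$. Likewise, $d_H(Q_1\cup P_2,Q_1\cup Q_2)\le d_2$. Comparability is transitive and the ratios $\rho$ multiply, so $\Delta_H$ satisfies the triangle inequality. Now apply Theorem 3.8 and the addition formula for $\tanh$. ∎

### 3.3. Characterizing Exact Equivalence

For zero error, tests can be replaced by types. Some candidates must first be discarded, since hard rules prevent them from having positive probability in any context.

**Definition 3.14** (essential candidate). A candidate $Y$ of $S$ is *essential* if there is no candidate $Y'$ with the same trace such that $T_S(Y')\subseteq T_S(Y)$ and $\deg W(S,Y')>\deg W(S,Y)$. Let $\mu_S(y,T)$ be the total weight of the essential candidates with trace $y$ and type $T$.

**Theorem 3.15.** *$P\equiv_HQ$ iff there are $c\in\mathbb R$ and $k\in\mathbb Z$ such that $\mu_P(y,T)=e^{c+k\alpha}\mu_Q(y,T)$ for all $y$ and $T$.*

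*Proof.* By Theorem 3.8, $P\equiv_HQ$ iff there is $\gamma=e^{c+k\alpha}$ with $\operatorname{lt}Z_P(t)=\gamma\operatorname{lt}Z_Q(t)$ for all $t$.

Fix $y$. For a set $F$ of proper subsets of $y$, let $L_S(F)=\operatorname{lt}Z_S(y,G)$, where $G$ consists of the other proper subsets of $y$. A candidate with trace $y$ passes this test iff its type is contained in $F$. The passing candidates whose weight has maximal degree are essential, so
$$L_S(F)=\operatorname{lt}\sum_{T\subseteq F}\mu_S(y,T).\tag{3.1}$$
This proves the if direction.

For the only-if direction, note that the weight of an essential candidate with trace $y$ and type $F$ has degree $\deg L_S(F)$. So $\mu_S(y,F)$ is zero or a monomial of this degree, and (3.1) gives
$$\mu_S(y,F)=L_S(F)-\sum_{\substack{T\subsetneq F\\ \deg\mu_S(y,T)=\deg L_S(F)}}\mu_S(y,T).\tag{3.2}$$
Suppose $L_P=\gamma L_Q$, and assume inductively that $\mu_P(y,T)=\gamma\mu_Q(y,T)$ for all $T\subsetneq F$. Then the sums in (3.2) for $P$ and $Q$ range over the same sets $T$. Hence $\mu_P(y,F)=\gamma\mu_Q(y,F)$. ∎

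**Example 3.16.** Let $V=\{a\}$, $H=\{u\}$, $w\in\mathbb R$, $P=\{w:a.\}$, and
$$Q=\{\alpha:a\leftarrow\mathit{not}\ u.\quad\alpha:u\leftarrow\mathit{not}\ a.\quad w:\ \leftarrow u.\}.$$
The essential candidates of $Q$ are $\{u\}$, $\{a\}$, and $\{\neg a,u\}$. They have the same traces and types as the candidates $\emptyset$, $\{a\}$, and $\{\neg a\}$ of $P$, and $e^{2\alpha}$ times their weights. So $P\equiv_HQ$. The remaining candidates $\emptyset$ and $\{\neg a\}$ of $Q$ are not essential.

### 3.4. Relating to Earlier Results

Wang et al. remark that [LL19] does not fully justify the step from equal probabilities in all contexts to equal stable models in all contexts. Corollary 3.9 provides this step under the weaker hypothesis $d_\emptyset(P,Q)<1$. Corollary 3.12 extends their result on order-preserving equivalence, since it allows hidden atoms and compares only the most probable outcomes. Step 2 of Lemma 3.7 plays the role of their flattening extensions.

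Traces and types adapt the certificates of Eiter, Tompits, and Woltran [ETW05], who also construct contexts with prescribed SE-models. Visible strong equivalence [BJN20] requires, in every context, a bijection between ASP stable models that preserves the visible atoms. It is characterized by matching projected SE-models. Without hard rules, Theorem 3.15 is a weighted counterpart of that result. Neither work treats violable hard rules or probabilistic error.

Finally, $\Delta_H$ has the form of Hilbert's projective metric. For two fixed distributions, the bound on odds in Lemma 3.6 is due to Chan and Darwiche [CD05], and the sharp $\tanh$ bound appears in [CF23].

## 4. Computational Complexities

In this section, the input consists of $P$, $Q$, and $H$, and $V$ is the set of remaining atoms. Each soft weight is given as $\ln(a/b)$, with positive integers $a,b$ in binary. Reductions are polynomial-time many-one. For $0\le\varepsilon<1$, Theorem 3.8 gives
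$$d_H(P,Q)\le\varepsilon\iff e^{\Delta_H(P,Q)}\le\Big(\frac{1+\varepsilon}{1-\varepsilon}\Big)^2.\tag{4.1}$$

### 4.1. Programs without Hidden Atoms

The case $\varepsilon=0$ of the following theorem is known [LL19, WSZZ21].

**Theorem 4.1.** *For each fixed rational $0\le\varepsilon<1$, deciding $d_\emptyset(P,Q)\le\varepsilon$ is coNP-complete.*

*Proof.* **Hardness.** Let $\varphi$ be a CNF and $g$ a new atom. Let $P$ contain $0:z$ for every variable $z$, and $0:g\leftarrow B$ for every clause. Here $B$ contains $\mathit{not}\ z$ for each positive literal $z$ of the clause, and $z$ for each negative literal $\neg z$. Let $Q=P\cup\{0:g.\}$.

In every $(X,Y)\in SE(P)$, the sets $X$ and $Y$ contain the same variables. If $\varphi$ is unsatisfiable, some body $B$ holds, so $g\in Y$ implies $g\in X$. Then $SE(P)=SE(Q)$. If $X$ is a model of $\varphi$, then $(X,X\cup\{g\})\in SE(P)\setminus SE(Q)$. By Corollary 3.9, the distance is $0$ in the first case and $1$ in the second.

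**Membership.** By Corollary 3.9 and (4.1), a negative instance has one of three witnesses: an SE-model of exactly one program, two interpretations with unequal differences of hard-rule counts, or two interpretations whose values of $e^\delta$ have too large a ratio. Each can be checked in polynomial time. ∎

### 4.2. Exact Equivalence with Hidden Atoms

A test can have exponential size. Without hard rules, small tests suffice for exact equivalence. The proof uses the halving argument for witness sets [KLRS96].

**Lemma 4.2.** *Suppose that $P$ and $Q$ have no hard rules, and put*
$$D(t)=Z_P(t)Z_Q(t_0)-Z_Q(t)Z_P(t_0).$$
*Then $P\equiv_HQ$ iff $D(y,G)=0$ for all tests with $|G|\le2|H|+1$. If $P\not\equiv_HQ$, a context of polynomial size distinguishes them.*

*Proof.* By Theorem 3.8, $P\equiv_HQ$ iff $D$ vanishes on all tests. Suppose that $D$ is nonzero on a test with first component $y$. All candidates are essential, so
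$$D(y,G)=\sum_{T\cap G=\emptyset}\nu(T),\qquad\text{where }\ \nu(T)=\mu_P(y,T)Z_Q(t_0)-\mu_Q(y,T)Z_P(t_0).$$
The support of $\nu$ is nonempty and has at most $2\cdot3^{|H|}\le2^{2|H|+1}$ members.

Start with this support. While at least two sets remain, choose an element that belongs to some but not all of them. It splits them into two nonempty classes, and we keep a smallest one. The chosen elements form a set $E$ with $|E|\le2|H|+1$. The last remaining set $T_0$ is the only $T$ in the support with $T\cap E=T_0\cap E$. By inclusion–exclusion,
$$0\ne\nu(T_0)=\sum_{B\subseteq E\cap T_0}(-1)^{|B|}\,D\big(y,(E\setminus T_0)\cup B\big).$$
So $D(y,G)\neq0$ for some $G\subseteq E$. Lemma 3.7, applied to $(y,G)$ and $t_0$ with $j=w=0$, gives the context. ∎

We use the following facts on counting classes. For an oracle $O$, the class $\mathrm{GapP}^O$ consists of the differences of two $\#\mathrm P^O$ functions, and $\mathrm{C_=P}^O$ consists of their zero sets. The class $\mathrm{GapP}^O$ contains all integer functions computable in polynomial time with $O$. It is closed under differences, products, and uniform sums over strings of polynomial length [FFK94]. Moreover, every $\#\mathrm P^{\mathrm{NP}}$ function counts the strings of a given polynomial length that satisfy a coNP predicate (due to Toda; see [HV95]).

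We also need a program that checks a CNF $\varphi$. Let $\mathit{Var}$ be its set of variables, and let $C$ contain a new atom $c_i$ for each clause. The program $\Pi_\varphi$ has the following rules of weight $0$:
$$z.\ \ (z\in\mathit{Var})\qquad c_i\leftarrow z.\ \ (z\text{ in clause }i)\qquad c_i\leftarrow\mathit{not}\ z.\ \ (\neg z\text{ in clause }i)$$
For $X\subseteq Y$ with $C\subseteq Y$, condition (2.2) gives two properties.

- **(C1)** If $Y\cap\mathit{Var}$ falsifies clause $i$, then $(Y\setminus\{c_i\},Y)\in SE(\Pi_\varphi)$.
- **(C2)** If $Y\cap\mathit{Var}$ satisfies $\varphi$, then $(X,Y)\in SE(\Pi_\varphi)$ iff $(Y\cap\mathit{Var})\cup C\subseteq X$.

**Theorem 4.3.** *Deciding $P\equiv_HQ$ is*

1. *$\mathrm{C_=P}$-complete for normal programs without hard rules;*
2. *$\mathrm{C_=P^{NP}}$-complete for programs without hard rules;*
3. *in $\mathrm{C_=P}^{\Sigma_3^p}$, and hence in PSPACE, for arbitrary programs.*

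*Proof.* **Hardness.** Let $\Pi$ be a program over $H$ with all weights $0$, and let $B_0,B_1$ be bodies over $H$. Suppose that $\Pi$ has $N$ stable models, of which $N_i$ satisfy $B_i$. Put $V=\{p\}$ and
$$P_i=\Pi\cup\{\ln\tfrac12:\ \leftarrow p,B_i.\}.$$
The candidates of $P_i$ are the interpretations over $V\cup H$ whose hidden part is stable for $\Pi$. The type of a candidate consists of all proper subsets of its trace. So $2Z_{P_i}(\{p\},\emptyset)=N+N_i$, and $Z_{P_0}=Z_{P_1}$ on all other tests, including $t_0$. Hence $P_0\equiv_HP_1$ iff $N_0=N_1$.

For (1), it is $\mathrm{C_=P}$-hard to decide whether a CNF $\varphi$ has equally many models with a given variable $z$ true and false. Indeed, $z$ can select between two $\#\mathrm P$ computations, and the usual translation of circuits into CNF preserves the number of solutions. Take $\Pi=\Pi_\varphi$. By (C1), (C2), and (S4), its stable models containing $C$ correspond bijectively to the models of $\varphi$. So we use $B_1=(C,z)$ and $B_0=(C,\mathit{not}\ z)$.

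For (2), the description of $\#\mathrm P^{\mathrm{NP}}$ above gives, in the same way, a $\mathrm{C_=P^{NP}}$-hard problem. The input is a DNF $\psi(\mathbf u,\mathbf v)$ and a variable $z$ in $\mathbf u$. The question is whether the assignments to $\mathbf u$ that satisfy $\forall\mathbf v\,\psi$ are split equally by $z$. We use the saturation technique of [EG95]. Let $\Pi$ consist of the weight-$0$ rules
$$u_i.\qquad v_j\vee v_j'.\qquad v_j\leftarrow g.\qquad v_j'\leftarrow g.\qquad g\leftarrow\tau^*.$$
Here $\tau$ ranges over the terms of $\psi$, and $\tau^*$ replaces $\neg u_i$ by $\mathit{not}\ u_i$ and $\neg v_j$ by $v_j'$.

Let $\mathit{Sat}$ consist of $g$ and all $v_j,v_j'$, and let $Y\supseteq\mathit{Sat}$ be a set of atoms of $\Pi$. In an SE-model $(X,Y)$, the set $X$ agrees with $Y$ on $\mathbf u$ and meets every pair $\{v_j,v_j'\}$. Moreover, $X\ne Y$ iff $g\notin X$. If $g\notin X$, choosing one member of each pair inside $X$ gives an assignment to $\mathbf v$ that falsifies $\psi$. Conversely, every falsifying assignment gives such an $X$. So $Y$ is stable iff its assignment to $\mathbf u$ satisfies $\forall\mathbf v\,\psi$. We use $B_1=(\mathit{Sat},z)$ and $B_0=(\mathit{Sat},\mathit{not}\ z)$.

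**Membership.** For $S\in\{P,Q\}$, multiply $W(S,\cdot)$ by the product of the denominators $b$ of its soft weights. All coefficients become integers computable in polynomial time, and the conditions of Lemma 4.2 and Theorem 3.15 are unaffected.

Deciding $x\in T_S(Y)$ is in NP. For normal $S$ it is in P. Indeed, for $x\subseteq Y|_V$ we can compute the least $X\supseteq x$ satisfying (2.2), and $x\in T_S(Y)$ iff $X|_V=x$ and $X\ne Y$. Thus, in case (2), the function $D$ is in $\mathrm{GapP^{NP}}$ on explicitly given tests, and in case (1) it is in $\mathrm{GapP}$. The same holds for the sum of $D(y,G)^2$ over the tests with $|G|\le2|H|+1$. By Lemma 4.2, this sum is zero iff $P\equiv_HQ$.

For (3), being a candidate is in coNP, inclusion and equality of types are in $\Pi_2^p$, and being essential is in $\Pi_3^p$. Also, $\mu_S(\emptyset,\emptyset)=\operatorname{lt}Z_S(t_0)$ is a nonzero monomial. So, by Theorem 3.15, $P\equiv_HQ$ iff all the polynomials
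$$\mu_P(y,T)\,\mu_Q(\emptyset,\emptyset)-\mu_Q(y,T)\,\mu_P(\emptyset,\emptyset)$$
vanish. It suffices to consider $(y,T)=(Y|_V,T_S(Y))$, where $S\in\{P,Q\}$ and $Y$ is a candidate of $S$. The coefficient of $e^{i\alpha}$ is a $\mathrm{GapP}^{\Sigma_3^p}$ function of the input and $(S,Y,i)$. Summing its square over $S$, $Y$, and $0\le i\le|P|+|Q|$ proves (3). ∎

### 4.3. Approximate Equivalence with Hidden Atoms

For positive error, large tests matter. We use them to encode proofs of exponential length.

**Theorem 4.4.** *Let $L\in\mathrm{NEXP}$. Given a string $\xi$ and an integer $m\ge1$ in unary, one can compute in polynomial time a set $H$ and normal programs $P,Q$ without hard rules, where $P$ is $Q$ plus one constraint, such that*
$$\xi\in L\ \Rightarrow\ d_H(P,Q)\ge1-2^{-m},\qquad\xi\notin L\ \Rightarrow\ d_H(P,Q)\le2^{-m}.$$

*Proof.* **Step 1: a graph.** By [BFL91], $L$ has a probabilistic polynomial-time oracle verifier with the following property. If $\xi\in L$, some oracle makes it accept with probability $1$. If $\xi\notin L$, every oracle makes it accept with probability at most $1/2$. By repetition we lower $1/2$ to $2^{-3m-3}$. By padding, we assume that it uses exactly $n\ge3m+3$ random bits and makes exactly $\ell-n$ queries.

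We use the graph of [FGLSS96]. A string in $\{0,1\}^\ell$ lists random bits and oracle answers. It is a vertex if the resulting run accepts and gives equal answers to equal queries. Two vertices are adjacent if they answer a common query differently.

The vertices of an independent set agree with one oracle, and therefore have distinct random bits. Conversely, the accepting runs with one oracle form an independent set. So there is an independent set of size $2^n$ if $\xi\in L$. If $\xi\notin L$, all independent sets have size at most $\beta=2^{n-3m-3}$.

Take a polynomial-size circuit with inputs $a_1,\dots,a_\ell,b_1,\dots,b_\ell$ and two outputs. The output $\mathit{ver}$ says that $\mathbf a=\mathbf b$ and that this string is a vertex. The output $\mathit{adj}$ says that $\mathbf a$ and $\mathbf b$ are adjacent vertices. They are never both true. Let $\varphi$ be the CNF over the inputs and gates that describes correct evaluation. It has exactly one model for each pair of input strings.

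**Step 2: candidates.** Let $V=\{v_i,v_i':1\le i\le\ell\}$ and $H=\mathit{Var}\cup C\cup\{f,g,o\}$. Encode $u\in\{0,1\}^\ell$ by
$$[u]=\{v_i:u_i=1\}\cup\{v_i':u_i=0\}.$$
Let $\Pi$ consist of $\Pi_\varphi$ and the following weight-$0$ rules, for $1\le i\le\ell$ and $v\in V$:
$$\begin{array}{lll}
f\leftarrow v_i,\mathit{not}\ a_i.\quad&f\leftarrow v_i',a_i.\quad&\\
g\leftarrow v_i,\mathit{not}\ b_i.&g\leftarrow v_i',b_i.&\\
v\leftarrow f,g.&v\leftarrow o.&o.
\end{array}$$
By (S4), no candidate contains a classically negated hidden atom. So each trace has at most $M=2^{|H|}$ candidates. Consider the bodies
$$\begin{aligned}
B_o&=(V,\ o,\ \mathit{not}\ z\text{ for all }z\in H\setminus\{o\}),\\
B_{\mathit{ver}}&=(V,\ C,\ f,\ g,\ \mathit{ver},\ \mathit{not}\ o),\\
B_{\mathit{adj}}&=(V,\ C,\ f,\ g,\ \mathit{adj},\ \mathit{not}\ o).
\end{aligned}$$
Exactly one candidate satisfies $B_o$, namely $V\cup\{o\}$, and its type is empty.

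Now let $V\cup C\cup\{f,g\}\subseteq Y\subseteq(V\cup H)\setminus\{o\}$. If $Y\cap\mathit{Var}$ falsifies $\varphi$, then $Y$ is not a candidate, by (C1) and (S4). Otherwise, let $u,u'$ be its input strings. By (C2) and (2.2), $(X,Y)\in SE(\Pi)$ iff $(Y\cap\mathit{Var})\cup C\subseteq X\subseteq Y$ and
$$X|_V\not\subseteq[u]\Rightarrow f\in X,\qquad X|_V\not\subseteq[u']\Rightarrow g\in X,\qquad f,g\in X\Rightarrow V\subseteq X.$$
If $X\ne Y$, then $f$ or $g$ is missing from $X$, so $X|_V$ is contained in $[u]$ or $[u']$. Conversely, each $x\subseteq[u]$ is the trace of $X=x\cup(Y\cap\mathit{Var})\cup C\cup\{g\}$, which meets these conditions. The case $x\subseteq[u']$ is symmetric. So $Y$ is a candidate with
$$T_\Pi(Y)=\{x:x\subseteq[u]\text{ or }x\subseteq[u']\}.\tag{4.2}$$
It also follows that no candidate satisfies two of the three bodies.

**Step 3: weights.** Write $\langle B,\kappa\rangle$ for the constraint $\ln\frac1{1+\kappa}:\ \leftarrow B$. Up to a constant factor, which we drop, it multiplies the weight of the interpretations satisfying $B$ by $1+\kappa$. With $\theta=2^m\beta$, put
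$$Q=\Pi\cup\{\langle B_o,M\theta\rangle,\ \langle B_{\mathit{adj}},M\theta\rangle\},\qquad P=Q\cup\{\langle B_{\mathit{ver}},M\rangle\}.$$
All these numbers have polynomially many bits. By (S3), $P$ and $Q$ have the same candidates and types as $\Pi$.

Let $N(t)\le M$ be the number of candidates that pass $t=(y,G)$. If $y\ne V$, then $Z_P(t)=Z_Q(t)=N(t)$. If $y=V$, let $U_G$ be the set of vertices $u$ such that no member of $G$ is a subset of $[u]$. Let $E_G$ be the number of ordered adjacent pairs in $U_G$. By (4.2),
$$Z_Q(t)=N(t)+M\theta(1+E_G),\qquad Z_P(t)=Z_Q(t)+M|U_G|.$$
So the programs are comparable and $\min\rho=\rho(t_0)=1$. Therefore
$$\lambda:=e^{\Delta_H(P,Q)}=1+\max_G\frac{|U_G|}{N(V,G)/M+\theta(1+E_G)}.$$

**Step 4: the gap.** Suppose $\xi\notin L$. Deleting one endpoint of each edge inside $U_G$ leaves an independent set, so $|U_G|\le\beta+E_G\le\beta(1+E_G)$. Hence $\lambda\le1+2^{-m}$, and $d_H(P,Q)\le\frac14\ln\lambda\le2^{-m}$.

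Suppose $\xi\in L$, and let $U$ be an independent set of size $2^n$. Take $G=\{[u]:u\in\{0,1\}^\ell\setminus U\}$. Distinct sets $[u]$ are incomparable under inclusion, so $U_G=U$ and $E_G=0$. Thus $\lambda\ge2^n/(2\theta)=2^{2m+2}$, and
$$d_H(P,Q)=1-\frac2{\sqrt\lambda+1}\ge1-2^{-m}.\qquad∎$$

**Corollary 4.5.** *For each fixed rational $0<\varepsilon<1$, deciding $d_H(P,Q)\le\varepsilon$ is coNEXP-complete. Hardness holds for normal programs without hard rules.*

*Proof.* **Hardness.** Apply Theorem 4.4 with $2^{-m}<\min(\varepsilon,1-\varepsilon)$.

**Membership.** A test $t$ has at most exponential size, and $Z_P(t)$ and $Z_Q(t)$ can be computed exactly in exponential time. Incomparability is witnessed by one test together with $t_0$. For comparable programs, a failure of the inequality in (4.1) is witnessed by two tests. So the complementary problem is in NEXP. ∎

### 4.4. Discussion

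Unless $\mathrm{PSPACE}=\mathrm{NEXP}$, approximate equivalence with hidden atoms is strictly harder than exact equivalence. The proofs show where the difference arises. Without hard rules, exact equivalence asks whether a signed sum over types vanishes on every test, and a small test exposes any failure. Approximate equivalence asks for the maximum of a ratio over all tests, and a maximizing test can encode an exponentially long proof.

## 5. Conclusion and Future Work

For finite ground LP<sup>MLN</sup> programs, with or without hidden atoms, we have determined the exact worst-case error of replacing one program by another. The formula contains the characterization of p-strong equivalence as a special case, and it answers the question on approximate strong equivalence raised in [LL19, WSZZ21]. We have also shown that, with hidden atoms and weights given as logarithms of rationals, exact equivalence is in PSPACE while approximate equivalence is coNEXP-complete.

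One gap remains in the complexity results. When both hidden atoms and hard rules are present, exact equivalence is $\mathrm{C_=P^{NP}}$-hard and belongs to $\mathrm{C_=P}^{\Sigma_3^p}$, and we have not determined its precise class. Our results also do not settle the p-uniform equivalence problem of [WSZZ21], because the contexts of Lemma 3.7 are not sets of facts.
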